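# A Dimension Barrier for Robust Sparse Principal Component Analysis with Equivariant Scatter Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse spatial-sign principal component analysis (SSPCA) maximizes the quadratic form of an orthogonally equivariant scatter matrix over $s$-sparse vectors. On clean, well-conditioned elliptical data in dimension $d$, such procedures need only about $L=s\log(ed/s)$ observations. This article asks whether a better scatter matrix can retain that sample size in the presence of outliers. We work in the Gaussian model with one sparse spike of fixed strength and $2\le s\le n$.

When $n=o(d)$, replacing one observation, in a way that depends on the sample, makes the estimate asymptotically orthogonal to the truth. We prove this for two classes of equivariant matrices: those that are accurate in restricted spectral norm on clean data, and those whose smallest eigenvalue is attained orthogonally to the data. When $n=o(d/L)$, it holds for every equivariant matrix that is almost surely not a multiple of the identity. For the second class and $n=o(d)$, any fixed fraction of independent Gaussian contamination can also make the overlap with the truth arbitrarily small. Conversely, SSPCA withstands one outlier when $d\to\infty$ and $d=o(n)$. Within the two classes, the sample size it needs for this therefore cannot be improved in order.

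*Keywords:* Breakdown point; High dimensional data; Orthogonal equivariance; Sparse principal component analysis; Spatial-sign covariance matrix.

## 1 Introduction

Principal component analysis (PCA) estimates the directions in which a distribution varies most. For a spike of fixed strength in dimension $d$, consistency requires a sample size $n$ much larger than $d$ (Johnstone and Lu, 2009). If the leading eigenvector has only $s$ nonzero entries, maximizing the sample variance over $s$-sparse directions lowers this requirement to $n\gg s\log(ed/s)$ (Vu and Lei, 2012).

A common way to make sparse PCA robust is to keep the maximization and change the matrix. Han and Liu (2018) used the multivariate Kendall's tau matrix. Zhao, Wang and Feng (2024) used the spatial-sign covariance matrix
$$
\hat S=\frac1n\sum_{i=1}^nU(X_i-\hat\mu)U(X_i-\hat\mu)^T,
$$
where $U(x)=x/\|x\|$, $U(0)=0$, and $\hat\mu$ is the spatial median. They called the resulting estimator SSPCA, derived the sparse rate for uncontaminated elliptical samples, and cited the bounded influence function of $\hat S$ as evidence of robustness.

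It is natural to ask whether the sparse rate and resistance to outliers can hold together. For $\hat S$ there is an elementary obstacle: its population eigengap has order $1/d$, while one observation contributes a matrix of norm $1/n$. One might hope to repair this by trimming, reweighting, taking medians of matrices, or using higher-order statistics. We show that a very wide class of such repairs must fail if the matrix remains orthogonally equivariant.

The closest earlier results concern the larger affine group. Tyler (2010) showed that, for $n\le d+1$ points in general position, affine equivariant scatter statistics reduce to multiples of the sample covariance matrix. Pires and Branco (2019) discussed the related degeneracy of Mahalanobis distances, and Chen and Cherapanamjeri (2023) proved quantitative barriers for affine equivariant mean estimation. Orthogonal equivariance is the usual way to avoid these obstacles, since it permits arbitrary use of the inner products between observations.

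For the orthogonal group, Raymaekers and Rousseeuw (2023) bounded the breakdown value of location estimators under cellwise contamination, which affects many rows. Ng (2004) proved that rotation invariant learning algorithms cannot exploit sparsity. His argument does not apply here, because the sparse maximization uses the coordinate system and does exploit sparsity on clean data. Nor is our barrier information-theoretic. Chen, Gao and Ren (2018) attain error of order $\sqrt{s\log(ed/s)/n}+\varepsilon$ under a small contamination fraction $\varepsilon$, using a depth defined through sparse directions.

This article makes three contributions. Firstly, we prove a lower bound for a single replaced observation. It allows nonlinear and discontinuous scatter matrices, including matrices that weight the observations with both signs. Secondly, for matrices with nonnegative weights, we prove a lower bound under independent contamination by an explicit Gaussian law. Thirdly, we show that SSPCA attains the order of the single-outlier lower bound.

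Section 2 states the lower bounds, Section 3 gives the matching upper bound, and Section 4 concludes. The proofs are collected in the Appendix.

*Notation.* We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For a symmetric matrix $M$, $\|M\|_{2,s}$ is the maximum of $|u^TMu|$ over $s$-sparse unit vectors. Index sets as subscripts denote subvectors and submatrices, and $\|r\|_{(s)}=\max_{|J|\le s}\|r_J\|$. The data matrix $X\in\mathbb R^{n\times d}$ has rows $X_i^T$, and $\mathcal N_m(X)$ is the set of matrices differing from $X$ in at most $m$ rows. We put $L=s\log(ed/s)$. Limits are taken as $n\to\infty$. Positive constants $c,C$ may depend on fixed model parameters.

## 2 Lower Bounds: High Dimensional Setting

Suppose that
$$
X_1,\dots,X_n\overset{\rm iid}{\sim}N_d(0,\Sigma),\qquad \Sigma=I+\theta vv^T. \tag{1}
$$
Here $\theta>0$ is fixed, $v$ is any $s$-sparse unit vector, and $2\le s\le n\wedge d$. The quantities $d,s,v$ may vary with $n$.

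For a symmetric matrix $M$, the *sparse program* maximizes $u^TMu$ over $s$-sparse unit vectors. For $M=\hat S$, this is the combinatoric program defining SSPCA. Put
$$
\operatorname{ov}(M)=\max\{|u^Tv|:u\text{ solves the sparse program for }M\}.
$$
Ties are thus resolved in favor of the estimator. The value is unchanged if $M$ is multiplied by a positive number or shifted by a multiple of $I$.

An *equivariant scatter matrix* is a Borel map $\hat M$ from data matrices to symmetric $d\times d$ matrices such that
$$
\hat M(XQ)=Q^T\hat M(X)Q
$$
for every orthogonal $Q$ and every $X$ of full rank. To exclude a vacuous program, we require that $\hat M(X)$ is not a multiple of $I$ for almost every $X$. The map may depend on $n,d,s,\theta$. It may estimate the center or use the fact that the center is zero.

### 2.1 One replaced observation

We need just one of the following conditions.

- **(B1)** There are numbers $\alpha_n>0$ and $\lambda_n$ such that, under (1),
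$$P\big(\|\hat M(X)-\lambda_nI-\alpha_nvv^T\|_{2,s}\le\alpha_n/4\big)\to1.$$
- **(B2)** For almost every $X$, the smallest eigenvalue of $\hat M(X)$ is attained on the orthogonal complement of the span of the observations.
- **(B3)** $nL/d\to0$.

Condition (B1) says that the restricted error on clean data is a fraction of the eigengap. Bounds of this kind underlie the guarantees of Han and Liu (2018) and Zhao et al. (2024).

Condition (B2) holds for every nonnegative combination of outer products of vectors in the data span, with or without an added multiple of $I$. It covers $\hat S$, Kendall's tau, and their equivariantly trimmed or reweighted versions. It also covers Tyler's estimator regularized toward $I$ and geometric medians of block covariance matrices.

Condition (B3) places no further restriction on $\hat M$.

**Theorem 2.1.** *Assume model (1) and $n/d\to0$. Let $\hat M$ be an equivariant scatter matrix, and suppose that at least one of (B1)–(B3) holds. Then*
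$$
\inf_{X'\in\mathcal N_1(X)}\operatorname{ov}\big(\hat M(X')\big)\longrightarrow0\quad\text{in probability}.
$$
*The infimum may be restricted to $X'$ with $\|X'X'^T/d-I\|\le(n/d)^{1/4}$. Under (B2), it may be restricted to $X'$ with $X'X'^T=XX^T$.*

The outlier may depend on the sample, on $v$ and on the map $\hat M$, as in the usual definition of replacement breakdown. Like a clean observation, it has length $(1+o(1))\sqrt d$ and is nearly orthogonal to the other observations.

Under (B2) or (B3), the convergence in Theorem 2.1 extends to normal scale mixtures. Indeed, for fixed positive scales $\sigma_i$, the map $X\mapsto\hat M(\operatorname{diag}(\sigma_i)X)$ satisfies the same assumptions, so we may condition on the scales. This includes the multivariate $t$ and normal mixture families used by Zhao et al. (2024).

The proof begins by writing $\hat M=X^THX+\lambda I$, where $H$ and $\lambda$ depend only on the Gram matrix $XX^T$. Condition (B2) means that $H\succeq0$, and it then suffices to rotate an observation with a large weight $H_{ii}$. In general every $H_{ii}$ may vanish. This happens for
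$$
\frac1{n(n-1)}\sum_{i\ne j}(X_i^TX_j)X_iX_j^T,
$$
which is unbiased for $\Sigma^2$. We handle the general case by also choosing the inner products of the outlier with the other observations. An averaging argument finds an observation that can produce a perturbation much larger than the signal. Depending on its form, that perturbation either suppresses $v$ or promotes a false direction.

### 2.2 Independent contamination

With a fixed fraction of outliers, the contamination need not depend on the sample or on the estimator. Let $w$ be a coordinate vector outside the support of $v$.

**Theorem 2.2.** *Fix $\varepsilon\in(0,1)$ and $\tau>0$. With $\Sigma$ as in (1), let the observations be independent with law*
$$
(1-\varepsilon)N_d(0,\Sigma)+\varepsilon N_d(0,\Sigma+\tau ww^T). \tag{2}
$$
*If $n/d\to0$, then every equivariant scatter matrix satisfying (B2) obeys*
$$
\operatorname{ov}\big(\hat M(X)\big)^2\le\frac{1+\theta}{1+\varepsilon\tau}+o_P(1).
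$$

The numerator and denominator are the variances of (2) along $v$ and $w$. However small $\varepsilon$ is, a sufficiently large constant $\tau$ makes the bound arbitrarily small. The same contaminating law works for the whole class.

## 3 SSPCA: Large Sample Setting

The next result follows from standard perturbation arguments. It shows that the order $d$ in Theorem 2.1 is sharp.

**Theorem 3.1.** *Assume model (1), $d\to\infty$, $m\ge1$ and $md/n\to0$. Then*
$$
\sup_{X'\in\mathcal N_m(X)}\|d\hat S(X')-\Sigma\|\longrightarrow0\quad\text{in probability},
$$
*where the spatial median is recomputed from $X'$. Consequently, $|\sin\angle(u,v)|\to0$ in probability, uniformly over $X'\in\mathcal N_m(X)$ and over all solutions $u$ of the sparse program for $\hat S(X')$.*

Thus SSPCA survives one outlier when $n\gg d$ and fails when $n\ll d$. No equivariant matrix satisfying (B1) or (B2) improves this order.

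The barrier disappears if robust aggregation comes after the sparse program, as in the median-of-estimators method (Minsker, 2015). Suppose that $L=o(n)$. Split the sample into three nearly equal blocks, solve the sparse program for each block covariance matrix, and return a member of the closest pair in the metric $|\sin\angle|$.

After one replacement, two blocks remain clean and have error $O_P(\sqrt{L/n})$ (Vu and Lei, 2012). The closest pair contains a clean estimate, and its members are no farther apart than the two clean estimates. The output therefore also has error $O_P(\sqrt{L/n})$.

## 4 Conclusion

For equivariant scatter matrices satisfying (B1) or (B2), one outlier forces the sparse program to use a sample size of order $d$. Spatial signs attain this order, whereas a three-block vote needs only order $s\log(ed/s)$. Within these classes, the guarantee of SSPCA cannot be extended to contaminated samples by choosing a better matrix.

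For matrices satisfying neither condition, our lower bound has order $d/L$. Whether the factor $L$ can be removed remains open. The results concern exact solutions of the sparse program and do not address local algorithms that stop at other points.

## Appendix: Proof of Theorems

### A.1 Some useful lemmas

In Sections A.1–A.3, $n/d\to0$ and $n$ is large. In particular, $L\to\infty$ and $s/L\to0$. A statement proved for every nonrandom sequence of inputs holds uniformly over those inputs, and we use such statements conditionally. The suprema and infima below are taken over Borel sections and are therefore universally measurable.

**Lemma A.1.** *There are Borel functions $H$ and $\lambda$, with $H$ a symmetric $n\times n$ matrix, such that every $X$ of rank $n$ satisfies*
$$
\hat M(X)=X^TH(G)X+\lambda(G)I,\qquad G=XX^T.
$$

**Proof.** Write $X=[G^{1/2},0]Q$ with $Q$ orthogonal. By equivariance, $\hat M([G^{1/2},0])$ commutes with $\operatorname{diag}(I_n,O)$ for every orthogonal $O$. It therefore equals $\operatorname{diag}(M_0,\lambda I_{d-n})$ for some $M_0,\lambda$. Take $H=G^{-1/2}(M_0-\lambda I)G^{-1/2}$. $\square$

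Let $J=\operatorname{supp}(v)$, let $w$ be a coordinate vector outside $J$, and let $\Pi$ be the projection onto $\mathcal E=\{v,w\}^\perp$. Put $y=Xv$, $z=Xw$, $\eta=(n/d)^{1/4}$, and
$$
\mathcal G=\{G=G^T:\|G/d-I\|\le\eta,\ H(G)\ne0\}.
$$
In both (1) and (2), $G-yy^T-zz^T$ is a standard Wishart matrix with $d-2$ degrees of freedom, and $\|y\|^2+\|z\|^2=O_P(n)$. Hence $\|G/d-I\|=O_P(\sqrt{n/d})$ and $P(G\in\mathcal G)\to1$.

Call $(G,y,z)$ *admissible* if $G\in\mathcal G$ and $\|y\|^2,\|z\|^2\le d/4$. The eigenvalues of $G_\perp=G-yy^T-zz^T$ then lie in $[d/3,2d]$. In both models, the conditional law $P_{G,y,z}$ of $X$ given this triple is the law of
$$
X=yv^T+zw^T+Z,\qquad Z=Z_0O. \tag{3}
$$
Here $Z_0$ is any matrix with rows in $\mathcal E$ and Gram matrix $G_\perp$, and $O$ is Haar distributed on the orthogonal maps fixing $v$ and $w$.

**Lemma A.2.** *Suppose that two admissible triples $(G,y,z)$ and $(G',y',z')$ agree after deleting index $i$. Then $X\sim P_{G,y,z}$ and $X'\sim P_{G',y',z'}$ can be coupled so that they agree outside row $i$.*

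**Proof.** After row $i$ is deleted, the two matrices $Z$ in (3) have the same Gram matrix. Both are therefore uniform on the same orbit. Thus $X_{-i}$ and $X'_{-i}$ have the same law. Draw this common part first, and then draw each remaining row from its conditional law. $\square$

The next lemma is a tilted version of the Gaussian approximation to coordinates on a sphere (Diaconis and Freedman, 1987). Put $\nu=d-n-3$.

**Lemma A.3.** *Let $D_1,D_2$ be diagonal matrices with entries in $[0,\bar\beta]$, where $\bar\beta<1$ is fixed. Let $X$ have density proportional to $\exp\{(y^TD_1y+z^TD_2z)/2\}$ with respect to the standard Gaussian law. Fix $G\in\mathcal G$, put $\Gamma_j=(\kappa_jG^{-1}-D_j)^{-1}$, and suppose that*
$$
\kappa_j/d\to1,\qquad \sqrt d\,\big\{1-\nu/\kappa_j-\operatorname{tr}(G^{-1}\Gamma_j)\big\}\to0,\qquad j=1,2. \tag{4}
$$
*Then $\|\Gamma_j-(I-D_j)^{-1}\|\to0$, and the law of $(y,z)$ given $XX^T=G$ is within $o(1)$ of $N(0,\Gamma_1)\otimes N(0,\Gamma_2)$ in total variation. Numbers satisfying (4) always exist.*

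**Proof.** The first assertion follows from $\|\kappa_jG^{-1}-I\|\to0$. For $\kappa_j\in[\nu,2d]$, the trace in (4) lies in $(0,Cn/d]$. By continuity, the expression in braces has a root in this interval, and that root satisfies $\kappa_j/d\to1$.

Put $W=[y,z]^TG^{-1}[y,z]$. Under the standard Gaussian law, $G^{-1/2}[y,z]$ is independent of $G$ and is distributed as an $n\times2$ block of a Haar orthogonal matrix. Its density is proportional to $\det(I-W)^{\nu/2}$ on $\{W\prec I\}$ (Eaton, 1989, Chapter 7). The ratio of our conditional density to the proposed Gaussian density is therefore proportional to $e^{\phi(W)}$, where
$$
\phi(W)=\frac\nu2\log\det(I-W)+\frac12(\kappa_1W_{11}+\kappa_2W_{22})
$$
on $\{W\prec I\}$, and $\phi=-\infty$ elsewhere.

This concave function is maximized at $W_0=\operatorname{diag}(1-\nu/\kappa_j)\to0$, and its Hessian is $O(d)$ near zero. Under the proposed Gaussian law, the entries of $W$ have variance $O(n/d^2)$. Together with (4), this gives $d\|W-W_0\|_F^2\to0$ in probability.

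Hence $\Lambda_0=e^{\phi(W)-\phi(W_0)}$ is at most one and tends to one in probability. The total variation distance is
$$
E(1-\Lambda_0/E\Lambda_0)_+\le E(1-\Lambda_0)\to0.\qquad\square
$$

**Lemma A.4.** *In model (1), put $\beta=\theta/(1+\theta)$. There is a nonrandom $\kappa$ with $\kappa/d\to1$ for which the following holds. Define*
$$
\Gamma_1(G)=G(\kappa I-\beta G)^{-1},\qquad \Gamma_2(G)=G/d.
$$
*The law of $(G,y,z)$ is within $o(1)$ in total variation of a law $P^*$ under which $G$ has the same marginal and, given $G\in\mathcal G$, the vectors $y,z$ are independent centered Gaussians with covariances $\Gamma_1(G),\Gamma_2(G)$.*

**Proof.** We apply Lemma A.3 with $D_1=\beta I$ and $D_2=0$. The choice $\kappa_2=d$ satisfies (4).

For $\kappa\in[\nu,2d]$, let $\psi_\kappa(x)=[\kappa-\beta\min\{x,(1+\eta)d\}]^{-1}$. This function is positive, nondecreasing and at most $C/d$. As above, there is a nonrandom root of
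$$
1-\nu/\kappa=E\operatorname{tr}\psi_\kappa(G),
$$
and $\kappa/d\to1$. By eigenvalue interlacing, replacing one observation changes $\operatorname{tr}\psi_\kappa(G)$ by at most $C/d$. The Efron–Stein inequality bounds its variance by $Cn/d^2$. On $\mathcal G$ this trace equals $\operatorname{tr}(G^{-1}\Gamma_1)$. Thus (4) holds in probability, which suffices. $\square$

**Lemma A.5.** *Fix an admissible triple, a symmetric $n\times n$ matrix $H$ and $b\in\mathbb R^n$. Put $h=\operatorname{tr}(HG_\perp)/(d-2)$ and $r=Z^Tb$. Under $P_{G,y,z}$ the following hold.*

*(a) We have*
$$
\begin{aligned}
\|Z^THZ-h\Pi\|_{2,s}&=O_P(\sqrt L\|H\|_F+L\|H\|),\\
\|(Z^THZ-h\Pi)_{JJ}\|&=O_P(\sqrt s\|H\|_F+s\|H\|).
\end{aligned}
$$

*(b) We have $\|r\|_{(s)}=O_P(\sqrt L\|b\|)$ and $\|r_J\|=O_P(\sqrt s\|b\|)$. With probability tending to one, some $(s-1)$-sparse unit vector $u_0\in\mathcal E$ satisfies $u_0^Tr\ge c\sqrt L\|b\|$.*

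*(c) We have $L\|H\|=O_P(\|X^THX\|_{2,s}+|h|+\|H\|_F)$.*

**Proof.** Put $F=Z_0^THZ_0$. Then $\operatorname{tr}F=(d-2)h$, $\|F\|\asymp d\|H\|$ and $\|F\|_F\le2d\|H\|_F$. Let $\omega$ be uniform on the unit sphere of $\mathcal E$. The Hanson–Wright inequality for vectors with the concentration property (Adamczak, 2015) gives
$$
P\big\{|\omega^TF\omega-h|>C(\sqrt x\|H\|_F+x\|H\|)\big\}\le2e^{-x},\qquad x>0. \tag{5}
$$
For a fixed unit vector $u$, the variable $u^T(Z^THZ-h\Pi)u$ has the law of $\|\Pi u\|^2(\omega^TF\omega-h)$. Each support of size $s$ has a $1/4$-net of at most $9^s$ unit vectors, and there are at most $e^L$ supports. A union bound proves (a).

The first bound in (b) follows from (a) with $H=bb^T$. Moreover, $r$ is uniform on a sphere in $\mathcal E$ of radius comparable to $\sqrt d\|b\|$. The second bound follows from $E\|\omega_J\|^2\le s/(d-2)$.

Next write $\omega=\Pi g/\|\Pi g\|$ with $g$ standard Gaussian. Outside $J\cup\operatorname{supp}(w)$, the coordinates of $\Pi g$ are independent standard normals. The number whose square exceeds $\log(d/s)$ is binomial with mean at least $\tfrac12s(d/s)^{1/4}\gg s$. It exceeds $s$ with probability tending to one. Normalizing the largest $s-1$ of these coordinates gives a vector $u_0$, determined by $\omega$, with
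$$
u_0^T\omega\ge c\sqrt{L/d} \tag{6}
$$
with probability tending to one. This proves (b).

For (c), let $f\in\mathcal E$ be a unit eigenvector of $F$ with eigenvalue $\pm\|F\|$, and apply (6) to $\omega=O^Tf$. Given $\omega$,
$$
Ou_0=(u_0^T\omega)f+\{1-(u_0^T\omega)^2\}^{1/2}\omega',
$$
where $\omega'$ is uniform on the unit sphere of $\mathcal E\cap f^\perp$. Inequality (5) on that subspace gives $\omega'^TF\omega'=O_P(|h|+\|H\|_F)$. Since $Xu_0=Zu_0$, with probability tending to one
$$
|u_0^TX^THXu_0|\ge cL\|H\|-|\omega'^TF\omega'|.\qquad\square
$$

We also use the following identity. Let $u$ solve the sparse program for $M$, with value $\Lambda$, and let $\tilde v$ be $v$ with its entries outside $\operatorname{supp}(u)$ set to zero. Since $u$ is an eigenvector of the corresponding principal submatrix,
$$
\Lambda\,u^Tv=u^TM\tilde v. \tag{7}
$$

**Lemma A.6.** *Fix an admissible triple and $H\succeq0$ with $\operatorname{tr}H+L\|H\|=1$ and $y^THy=O(1)$. Put $M=X^THX$ and $\Lambda=\|M\|_{2,s}$. Under $P_{G,y,z}$, we have $\Lambda\ge\max\{z^THz,cL\|H\|\}$ with probability tending to one, and*
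$$
\Lambda\operatorname{ov}(M)^2\le\max\{y^THy,\operatorname{tr}H\}+o_P(1).
$$

**Proof.** Testing $w$ gives $\Lambda\ge z^THz$. If $b$ is a leading unit eigenvector of $H$, then $H\succeq\|H\|bb^T$, and Lemma A.5(b) gives $\Lambda\ge cL\|H\|$.

Positivity implies $\|H\|_F^2\le1/L$, $\|Hy\|^2=O(1/L)$ and $0\le h\le(1+o(1))\operatorname{tr}H$. By (3), Lemma A.5 and $s/L\to0$,
$$
M_{JJ}=(y^THy)v_Jv_J^T+h(I-v_Jv_J^T)+o_P(1)
$$
in spectral norm. Finally, (7) and the Cauchy–Schwarz inequality give $\Lambda(u^Tv)^2\le\tilde v^TM\tilde v\le\|M_{JJ}\|$. $\square$

### A.2 Proof of Theorem 2.1

Fix $\delta>0$. For an admissible triple, put
$$
\pi(G,y,z)=P_{G,y,z}\{\operatorname{ov}(\hat M(X))>\delta\},
$$
and put $\pi=1$ for other triples. By Lemma A.2, given an admissible $(G,y,z)$, the conditional probability that the infimum in the theorem exceeds $\delta$ is at most
$$
\inf\pi(G',y',z'), \tag{8}
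$$
where the triples may differ from $(G,y,z)$ at one index only. By Lemma A.4, it suffices to show that (8) has expectation $o(1)$ under $P^*$. Every replacement constructed below has $G'\in\mathcal G$, which gives the stated bound on its Gram matrix.

**The case (B2).** Condition on $G$. Here $H=H(G)\succeq0$, and we rescale it so that $\operatorname{tr}H+L\|H\|=1$. Choose $i$ with $H_{ii}\ge\operatorname{tr}H/n$. For one choice of sign, $z'=z\pm(\sqrt d/8)e_i$ satisfies $z'^THz'\ge d\operatorname{tr}H/(64n)$.

The triple $(G,y,z')$ is admissible with probability tending to one, and $y^THy=O_P(\operatorname{tr}H)$. For $X'\sim P_{G,y,z'}$, Lemma A.6 gives
$$
\operatorname{ov}(\hat M(X'))^2\le
\frac{O_P(\operatorname{tr}H)+o_P(1)}{\max\{d\operatorname{tr}H/(64n),\,cL\|H\|\}}=o_P(1).
$$
This proves the assertion with $G'=G$.

**The cases (B1) and (B3).** Define
$$
N(G)=|\operatorname{tr}(H\Gamma_1)|+|\operatorname{tr}(H\Gamma_2)|+\sqrt L\|H\|_F,
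$$
with all matrices evaluated at $G$. Rescale $H$ by a positive function of $G$ so that
$$
N(G)+L\|H(G)\|=1\qquad\text{for every }G\in\mathcal G. \tag{9}
$$
This does not change the solutions of the sparse program.

*Step 1: a lower bound for $N(G)$.* Equation (9) always gives $N(G)\ge(1+\sqrt L)^{-1}$. We claim that (B1) gives $1/N(G)=O_P(1)$.

On the event in (B1), $v^T\hat Mv-w^T\hat Mw\ge\alpha_n/2$. Also, $|u^T\hat Mu-w^T\hat Mw|\le3\alpha_n/2$ for every $s$-sparse unit vector $u$. Therefore
$$
\|X^THX\|_{2,s}\le|z^THz|+3|y^THy-z^THz|,
$$
and this inequality is unaffected by rescaling. By Lemma A.4, $y^THy$ and $z^THz$ are $O_P(N(G))$. So is
$$
h=\frac{d\operatorname{tr}(H\Gamma_2)-y^THy-z^THz}{d-2}. \tag{10}
$$
Lemma A.5(c) now gives $L\|H\|=O_P(N(G))$, and the claim follows from (9).

*Step 2: some observation has large influence.* Let $G_{-i}$ be $G$ without row and column $i$. For $x\in\mathbb R^n$ with $x_i=0$, define
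$$
\Psi_i(x)=\sup_{G'\in\mathcal G:\,G'_{-i}=G_{-i}}
\Big\{d|H'_{ii}|+\sqrt{dL}\,\|H'e_i\|+\sqrt d\,|e_i^TH'x|\Big\}, \tag{11}
$$
where $H'=H(G')$ and an empty supremum is zero. Put $V_i=E_\xi\Psi_i(\xi)$, where $\xi\sim N(0,I-e_ie_i^T)$. These quantities are finite by (9), and they depend on the data only through $G_{-i}$. We show that, for every $K>0$,
$$
E\big[N(G)\,\mathbf 1\{G\in\mathcal G,\ \max_iV_i\le K\}\big]\le CK\sqrt{n/d}. \tag{12}
$$

On the event in (12), $\sqrt{dL}\|He_i\|\le K$ for all $i$. Hence $\sqrt L\|H\|_F\le K\sqrt{n/d}$.

To treat the traces, put $g_i=X_{-i}X_i$ and $R=(\kappa I-\beta G)^{-1}$. Define
$$
\zeta_{1i}=\sqrt d\,(\kappa I-\beta G_{-i})^{-1}g_i,\qquad \zeta_{2i}=g_i/\sqrt d,
$$
each padded with a zero in position $i$. Since $\Gamma_1=(\kappa R-I)/\beta$, block inversion shows that the off-diagonal part of its $i$th column is $\kappa R_{ii}\zeta_{1i}/\sqrt d$. For $\Gamma_2$, that part is $\zeta_{2i}/\sqrt d$. On $\mathcal G$, both $\kappa R_{ii}$ and $\|\Gamma_j\|$ are bounded. Taking $G'=G$ in (11), we obtain
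$$
|\operatorname{tr}(H\Gamma_j)|\le\frac Cd\sum_{i=1}^n\Psi_i(\zeta_{ji}). \tag{13}
$$

Under model (1), given $X_{-i}$, the vector $g_i$ is centered Gaussian with covariance $X_{-i}\Sigma X_{-i}^T\preceq(1+\theta)G_{-i}$. If $\|G_{-i}/d-I\|\le\eta$, each $\zeta_{ji}$ thus has conditional covariance at most $C^2(I-e_ie_i^T)$, with $C\ge1$. Adding an independent centered Gaussian turns it into a copy of $C\xi$. Since $\Psi_i$ is convex and $\Psi_i(Cx)\le C\Psi_i(x)$, Jensen's inequality gives
$$
E[\Psi_i(\zeta_{ji})\mid X_{-i}]\le CV_i.
$$
In the $i$th term of (13), enlarge the event in (12) to $\{\|G_{-i}/d-I\|\le\eta,\ V_i\le K\}$, which is determined by $X_{-i}$. Each trace then contributes at most $CKn/d$ to (12). This proves (12).

Take $K_n=(d/n)^{1/4}$ under (B1), and $K_n=\{d/(nL)\}^{1/4}$ under (B3). Step 1, (12) and Markov's inequality yield
$$
K_n\to\infty,\qquad P\big(G\in\mathcal G,\ \max_iV_i>K_n\big)\to1. \tag{14}
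$$

*Step 3: a large perturbation defeats the program.* Fix $\rho\in(0,1/\sqrt2]$. Consider nonrandom $G,G'\in\mathcal G$ with $G'_{-i}=G_{-i}$, and a nonrandom $a\in\mathbb R^n$ with $\|a\|\le\sqrt d/4$. A bar will mean that the $i$th entry of a vector, or the $i$th row and column of a matrix, is set to zero. Write $H'=H(G')$ and $\Gamma_j=\Gamma_j(G)$, and put
$$
A=a^TH'a-\rho^2\operatorname{tr}(H'\bar I),\qquad B=\sqrt L\,\|H'a\|.
$$
Consider two experiments, each with $y'$ and $z'$ independent:
$$
\begin{array}{lll}
\text{I}:& y'\sim N(a,\bar\Gamma_1-\rho^2\bar I),& z'\sim N(0,\bar\Gamma_2);\\[2pt]
\text{II}:& y'\sim N(0,\bar\Gamma_1),& z'\sim N(a,\bar\Gamma_2-\rho^2\bar I).
\end{array}
$$
These are well defined because $\Gamma_j\succeq I/2$. Let $p_{\rm I}$ and $p_{\rm II}$ be the corresponding expectations of $\pi(G',y',z')$. We claim that
$$
|A|+B\to\infty\quad\Longrightarrow\quad\min(p_{\rm I},p_{\rm II})\to0. \tag{15}
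$$

In both experiments the triple is admissible with probability tending to one. Since $G-G'$ has rank at most two, the resolvent identity shows that $\bar\Gamma_j-\Gamma_j(G')$ has rank at most four. Its norm is bounded. Hence (9) gives $\operatorname{tr}(H'\bar\Gamma_j)=O(1)$.

Let $x$ be the vector with mean $a$, and let $x^\circ$ be the other vector. Gaussian second moments and (9) give
$$
\begin{gathered}
x^TH'x=A+O_P(1+B/\sqrt L),\qquad \sqrt L\|H'x\|=B+O_P(1),\\
x^{\circ T}H'x^\circ=O_P(1),\qquad \sqrt L\|H'x^\circ\|=O_P(1),\qquad x^TH'x^\circ=O_P(1+B/\sqrt L).
\end{gathered}
$$
By (10), the new triple has $h=O_P\{1+(|A|+B)/d\}$. Draw $X'\sim P_{G',y',z'}$. Put $f=v$ in experiment I and $f=w$ in experiment II. Expanding (3) and applying Lemma A.5, we get
$$
M':=X'^TH'X'=Aff^T+fr^T+rf^T+\Delta, \tag{16}
$$
where $r=Z^TH'x$, $\|r\|_{(s)}=O_P(B+1)$ and $\|\Delta\|_{2,s}=o_P(|A|+B)$. By passing to subsequences, it suffices to treat three cases.

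1. Suppose that $A<0$ and $B=o(|A|)$. In experiment I, $\|M'-Avv^T\|_{2,s}=o_P(|A|)$. Comparison with $w$ shows that every maximizer has $(u^Tv)^2=o_P(1)$.

2. Suppose that $A>0$ and $B=o(A)$. In experiment II, $\|M'-Aww^T\|_{2,s}=o_P(A)$. Every maximizer has $(u^Tw)^2=1-o_P(1)$, and hence $u^Tv=o_P(1)$.

3. Suppose that $|A|=O(B)$, so that $B\to\infty$. Use experiment II. With probability tending to one, Lemma A.5(b) provides an $(s-1)$-sparse unit vector $u_0\in\mathcal E$ with $u_0^Tr\ge cB$. The $s$-sparse vector $\sigma w+\sqrt{1-\sigma^2}\,u_0$ has value at least
$$
-|A|\sigma^2+2c\sigma\sqrt{1-\sigma^2}\,B-o_P(B).
$$
For a sufficiently small constant $\sigma>0$, the optimal value $\Lambda$ is therefore at least a positive constant times $B$, with probability tending to one. On the other hand, $w^T\tilde v=0$ and $\tilde v$ is supported within $\operatorname{supp}(u)$. By (7) and (16),
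$$
|\Lambda u^Tv|\le\|r_J\|+\|\Delta\|_{2,s}=O_P(B\sqrt{s/L})+o_P(B)=o_P(B).
$$

In each case $\operatorname{ov}(M')=o_P(1)$. This proves (15).

*Step 4: choosing the replacement.* By (14), we may condition on $G\in\mathcal G$ and fix an index $i$ with $V_i>K_n$. All bounds below are uniform over these choices. Fix an integer $q\ge1$ and set $\rho^2=1/(2q)$.

The middle term in (11) shows that $\Psi_i$ is Lipschitz with constant at most $V_i/\sqrt L$. The Gaussian Poincaré inequality gives $\operatorname{Var}\Psi_i(\xi)\le V_i^2/L$. Thus
$$
\Omega=\{\xi:\Psi_i(\xi)>K_n/2,\ \|\xi\|\le\sqrt d/8\}
$$
has $N(0,\bar I)$-probability tending to one. For $\xi\in\Omega$, choose $G'(\xi)$ for which the expression in (11) exceeds $K_n/2$. The choice can be made measurably, because the supremum may be taken over a countable dense subset of the matrices $H'$.

Put $t_0=\sqrt d/8$ and consider $a=\rho\xi+te_i$ for $t\in\{0,\pm t_0\}$. Comparing these three values gives
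$$
2\max_t|A|\ge t_0^2|H'_{ii}|+2\rho t_0|e_i^TH'\xi|,\qquad
\max_tB\ge t_0\sqrt L\|H'e_i\|.
$$
Hence some $t(\xi)$ gives $|A|+B\ge c\rho K_n$. By (15), there is a sequence $\delta_n\to0$ such that $\min(p_{\rm I},p_{\rm II})\le\delta_n$ throughout $\Omega$. For at least one of the two experiments, the subset $\Omega'\subset\Omega$ on which its $p$ is at most $\delta_n$ has probability at least $1/3$.

Suppose that this is experiment I. The other case is identical, with the roles of $y$ and $z$ exchanged. Under $P^*$, given $G$, the inequality $\bar\Gamma_1\succeq\bar I/2$ lets us write
$$
\bar y=\rho(\xi_1+\dots+\xi_q)+\xi_0.
$$
Here $\xi_1,\dots,\xi_q\sim N(0,\bar I)$ and $\xi_0\sim N(0,\bar\Gamma_1-\bar I/2)$ are mutually independent and independent of $z$.

Given any value $\xi_k\in\Omega'$, the pair $(\bar y+t(\xi_k)e_i,\bar z)$ has exactly the law in experiment I. Together with $G'(\xi_k)$, it differs from $(G,y,z)$ only at index $i$. Consequently, (8) is at most
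$$
\mathbf 1\{\xi_1,\dots,\xi_q\notin\Omega'\}
+\sum_{k=1}^q\mathbf 1\{\xi_k\in\Omega'\}\,
\pi\big(G'(\xi_k),\bar y+t(\xi_k)e_i,\bar z\big).
$$
Its expectation is at most $(2/3)^q+q\delta_n$. Letting $n\to\infty$ and then $q\to\infty$ completes the proof. $\square$

### A.3 Proof of Theorem 2.2

Let $\ell_i\in\{0,1\}$ indicate whether observation $i$ comes from the second component of (2), and put $\gamma=\tau/(1+\tau)$. Condition on $G\in\mathcal G$ and rescale $H\succeq0$ so that $\operatorname{tr}H+L\|H\|=1$. Then $\operatorname{tr}H\le1$ and $\|H\|_F^2\le1/L\to0$.

Given also $\ell$, apply Lemma A.3 with $D_1=\beta I$ and $D_2=\gamma\operatorname{diag}(\ell)$. Uniformly in $G$ and $\ell$, the approximating Gaussian covariances are within $o(1)$ of $(1+\theta)I$ and $I+\tau\operatorname{diag}(\ell)$ in spectral norm. Therefore
$$
y^THy=(1+\theta)\operatorname{tr}H+o_P(1),\qquad
z^THz=\operatorname{tr}H+\tau\sum_iH_{ii}\ell_i+o_P(1). \tag{17}
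$$

We next show that the weights $H_{ii}$ cannot avoid the contaminated observations. Let $\varphi_\ell$ be the density of $G$ given the labels. Let $\ell^0$ and $\ell^1$ agree except that their $i$th entries are $0$ and $1$. Conditioning the likelihood ratio on $G$ gives
$$
\frac{\varphi_{\ell^0}(G)}{\varphi_{\ell^1}(G)}
=E\big[\sqrt{1+\tau}\,e^{-\gamma z_i^2/2}\,\big|\,G,\ell^1\big].
$$
The integrand is bounded and has mean one when $z_i\sim N(0,1+\tau)$. By Lemma A.3, the ratio tends to one, uniformly in $G$, $i$ and the other labels. Bayes' formula then gives
$$
P(\ell_i=1\mid G,\ell_{-i})=\varepsilon+o(1)
$$
uniformly. In particular, $E[(\ell_i-\varepsilon)(\ell_j-\varepsilon)\mid G]=o(1)$ uniformly over $i\ne j$. Since $H_{ii}\ge0$,
$$
E\Big[\Big\{\sum_iH_{ii}(\ell_i-\varepsilon)\Big\}^2\,\Big|\,G\Big]
\le\|H\|_F^2+o(1)(\operatorname{tr}H)^2\to0.
$$
Thus (17) gives $z^THz=(1+\varepsilon\tau)\operatorname{tr}H+o_P(1)$.

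By Lemma A.6 and the normalization, $\Lambda$ is bounded away from zero with probability tending to one. The same lemma gives
$$
\Lambda\operatorname{ov}(\hat M)^2\le(1+\theta)\operatorname{tr}H+o_P(1)
\le\frac{1+\theta}{1+\varepsilon\tau}\Lambda+o_P(1).
$$
Dividing by $\Lambda$ proves the theorem. $\square$

### A.4 Proof of Theorem 3.1

Put $U_i=U(X_i)$ and $\tilde S=n^{-1}\sum_iU_iU_i^T$. We can write
$$
U_i=\frac{\Sigma^{1/2}\omega_i}{\{1+\theta(v^T\omega_i)^2\}^{1/2}},
$$
with $\omega_i$ uniform on the unit sphere of $\mathbb R^d$. Hence $\sqrt d\,U_i$ has bounded sub-Gaussian norm. Fourth moments on the sphere give $\|dE(U_iU_i^T)-\Sigma\|=O(1/d)$. For $n\ge d$, the sample second-moment matrix of such sub-Gaussian vectors has spectral error $O_P(\sqrt{d/n})$ (Vershynin, 2012, Remark 5.40). Thus $\|d\tilde S-\Sigma\|=o_P(1)$.

We next bound the contaminated spatial median. For $x\ne0$,
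$$
\|x-\mu\|-\|x\|+U(x)^T\mu\ge
\frac{\|\mu\|^2-(U(x)^T\mu)^2}{2(\|x\|+\|\mu\|)}.
$$
This follows by factoring the numerator, which equals $\|x-\mu\|^2-(\|x\|-U(x)^T\mu)^2$.

With probability tending to one, at least half of the observations satisfy $\|X_i\|+1\le2\sqrt d$. Fix $\delta\in(0,1)$. On that event, for every $X'\in\mathcal N_m(X)$ and every $\mu$ with $\|\mu\|=\delta$,
$$
\frac1n\sum_i\big(\|X_i'-\mu\|-\|X_i'\|\big)\ge
\frac{\delta^2(1/2-\|\tilde S\|)}{4\sqrt d}
-\delta\Big\|\frac1n\sum_iU_i\Big\|-\frac{2m\delta}n.
$$
We have $\|\tilde S\|=O_P(1/d)$, $E\|n^{-1}\sum_iU_i\|^2=1/n$ and $md/n\to0$. The right side is therefore positive with probability tending to one. By convexity, every spatial median of $X'$ then has norm less than $\delta$. Hence $\|\hat\mu(X')\|=o_P(1)$ uniformly over $X'$.

Put $\hat U_i=U(X_i'-\hat\mu(X'))$. For an unchanged observation, $\|\hat U_i-U_i\|\le2\|\hat\mu(X')\|/\|X_i\|$. Since $E\|X_i\|^{-2}\le1/(d-2)$,
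$$
D:=\frac1n\sum_i\|\hat U_i-U_i\|^2
\le\frac{4\|\hat\mu(X')\|^2}{n}\sum_i\|X_i\|^{-2}+\frac{4m}n=o_P(1/d)
$$
uniformly over $X'$. The Cauchy–Schwarz inequality gives
$$
\|\hat S(X')-\tilde S\|\le2\sqrt{\|\tilde S\|D}+D=o_P(1/d),
$$
which proves the first assertion. Finally, comparing a solution $u$ of the sparse program with $v$ yields $\theta\sin^2\angle(u,v)\le2\|d\hat S(X')-\Sigma\|$. $\square$
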